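\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tg}{\widetilde{\nabla}}
\newcommand{\QI}{Q_{\mathrm{I}}}
\newcommand{\QII}{Q_{\mathrm{II}}}

\title{A Short Proof of Katyusha Acceleration for\\ Convex Finite-Sum Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

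\begin{document}
\maketitle

\begin{abstract}
Many models in learning and risk management minimize a composition of two finite sums. Sampled gradients of such an objective are biased, which complicates the analysis of accelerated methods. Xu and Xu showed that Katyusha acceleration still works: their SoCK method solves strongly convex problems with $O\big((n_1+n_2+\kappa^{2.5})\log\frac1\varepsilon\big)$ component evaluations, where $n_1,n_2$ are the lengths of the sums and $\kappa$ is the condition number.

We give a short, self-contained proof of this theorem for the same algorithm, assumptions and parameters. Jensen's inequality for the strongly convex regularizer leaves a quadratic surplus at the snapshot point, and we show that this surplus cancels the expected gradient error within each iteration. The recursion that remains has no error term. The proof uses two lemmas in place of twelve, treats both versions of the method together, and improves the constants. We also recover the $\varepsilon^{-2.5}$ bound for convex problems.
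\end{abstract}

\section{Introduction}

Momentum and variance reduction together give the fastest known first-order methods for convex finite sums. Their analysis usually relies on an unbiased gradient estimator, and such an estimator is hard to obtain when one average sits inside a nonlinear function. This is the situation in the finite-sum compositional optimization problem (COP)
\begin{equation}\label{eq:P}
\min_{x\in\RR^{N_2}} H(x)\equiv f(x)+h(x),\qquad f=F\circ G,\quad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\quad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j .
\end{equation}
Here $F_i\colon\RR^{N_1}\to\RR$ and $G_j\colon\RR^{N_2}\to\RR^{N_1}$ are differentiable, and $h$ is a proper closed convex function whose proximal mapping is available. Mean-variance minimization has this form, and so do the augmented Lagrangian subproblems of programs with finite-sum constraints \cite{xu2021}.

Our subject is the main theorem of Xu and Xu \cite{xu2021}, which bounds the complexity of their Strongly Convex Compositional Katyusha (SoCK) method for \eqref{eq:P}. We prove it by an argument that is only slightly longer than the analysis of an accelerated method with exact gradients.

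\subsection{Related Work}

\noindent\textbf{Analyses for convex finite-sum problems.}
Katyusha, due to Allen-Zhu \cite{katyusha}, accelerates SVRG \cite{svrg} by giving the snapshot point a positive weight in each query point. That weight produces a negative Bregman divergence, which cancels the variance of the estimator. The cancellation uses unbiasedness and the convexity of every summand. Simpler variants \cite{mig,loopless} and an alternative derivation \cite{hu2018} are known in the same setting. Driggs, Ehrhardt and Sch\"onlieb \cite{driggs} allow biased estimators, in a different scheme that has no snapshot weight. For nonconvex sums, Natasha \cite{natasha} controls the variance by adding to the objective a quadratic centered at a reference point.

\medskip
\noindent\textbf{Analyses for finite-sum COPs.}
SVRG-type estimators for \eqref{eq:P} were developed in \cite{lian,huo,lin}, where their error is bounded through the distance to the snapshot. For strongly convex problems, \cite{lian,huo} obtain the complexity $O((n+\kappa^3)\log\frac1\varepsilon)$, with $n=n_1+n_2$. With other estimators, Zhang and Xiao obtain $O((n+\kappa n^{2/3})\log\frac1\varepsilon)$ in \cite{csaga} and, for $n_1=1$, $O((n+\kappa\sqrt n)\log\frac1\varepsilon)$ in \cite{civr}. These are results about other algorithms, and the only proof for SoCK that we know is the original one.

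That proof bounds the distance from the query point to the snapshot by three distances to the minimizer. Three coefficients of the Katyusha recursion are thereby perturbed. The perturbations are carried through the telescoping, and further estimates show that they do not destroy the contraction. Table~\ref{tab} compares this analysis with ours.

\begin{table}[h]
\centering
\caption{Two analyses of SoCK. The mini-batch constants multiply $B_G^4L_F^2/\mu^2$, $B_F^2L_G^2/\mu^2$ and $L^2/\mu^2$; see Section~\ref{sec:alg} for the notation.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
 & Xu and Xu \cite{xu2021} & This paper\\ \hline
lemmas used & 12 & 2\\
coefficients perturbed by the sampling error & 3 & 0\\
mini-batch constants, Option I & 720, 720 & 108, 108\\
mini-batch constants, Option II & 2160, 2160, 1080 & 108, 108, 108\\
relative error after $S$ outer loops & $11\,(12/13)^S$ & $9\,(12/13)^S$\\ \hline
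\end{tabular}
\end{table}

\subsection{Our Contributions}

\begin{itemize}
\item First, we show that the gradient error of SoCK can be cancelled in the iteration where it occurs. We add three standard inequalities and keep three squares that the original proof gives up. They are the squared edge lengths of a path from the query point to the snapshot, so together they dominate the error.
\item Second, we bound the error of both estimators of SoCK by one decomposition. A single convergence proof then covers both options.
\item Third, the same proof shows that a larger snapshot weight permits proportionally smaller mini-batches. This lowers the complexity bound of SoCK in part of the parameter range; see Remark~\ref{rmk:r}.
\end{itemize}

The algorithm and Theorems~\ref{thm:main} and \ref{thm:cvx} are due to \cite{xu2021}. From \cite{katyusha} we take the auxiliary point $v$, the geometrically weighted telescoping, and the principle that the snapshot weight should pay for the variance. Analyzing proximal steps through a linearized objective is classical \cite{tseng}, and Lemma~\ref{lem:err} condenses estimates of the kind found in \cite{lian,huo,lin,xu2021}. The new step is to draw the cancellation from the strong convexity of $h$, which requires neither unbiasedness nor convex summands.

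\subsection{Notation and organization}

Vectors carry the Euclidean norm and matrices the spectral norm. We write $[n]=\{1,\dots,n\}$, and $\nabla G$ is the Jacobian of $G$. A map is $L$-smooth if its gradient or Jacobian is $L$-Lipschitz. Complexity means the number of evaluations of $\nabla F_i$, $G_j$ and $\nabla G_j$. The symbol $x^*$ stands for a minimizer of $H$.

\begin{defn}[stochastic $\varepsilon$-solution]
A stochastic $\varepsilon$-solution is a random point $\bar x$ with $\EE[H(\bar x)]\le H(x^*)+\varepsilon$.
\end{defn}

\begin{defn}[strong convexity]
A function $\phi$ is $c$-strongly convex if $\phi-\frac c2\|\cdot\|^2$ is convex.
\end{defn}

We use the elementary fact that the minimizer $u^*$ of such a function satisfies
\begin{equation}\label{eq:growth}
\phi(u^*)+\frac c2\|u-u^*\|^2\le\phi(u)\qquad\text{for all }u.
\end{equation}

Section~\ref{sec:alg} recalls the method and states the theorem. Section~\ref{sec:lem} contains the two lemmas, and Section~\ref{sec:conv} completes the proof. Section~\ref{sec:cvx} deduces the result for convex problems, and Section~\ref{sec:end} gives a summary.

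\section{The algorithm, main complexity result, and a proof sketch}\label{sec:alg}

We work under the hypotheses of \cite{xu2021}.

\begin{assump}\label{as:1}
$f$ is convex and $h$ is $\mu$-strongly convex, where $\mu>0$.
\end{assump}

\begin{assump}\label{as:2}
All $F_i$ are $L_F$-smooth with $\|\nabla F_i\|\le B_F$, and all $G_j$ are $L_G$-smooth with $\|\nabla G_j\|\le B_G$.
\end{assump}

\begin{assump}\label{as:3}
All the maps $x\mapsto[\nabla G_j(x)]^\top\nabla F_i(G(x))$, for $i\in[n_1]$ and $j\in[n_2]$, are $L$-Lipschitz.
\end{assump}

Averaging over $j$ shows that each $f_i=F_i\circ G$ is $L$-smooth, and hence so is $f$. As in \cite{xu2021}, we assume $\kappa=L/\mu\ge1$. The method is restated in Algorithm~\ref{alg}. All indices are drawn independently and uniformly, and mini-batches are counted with multiplicity.

\begin{algorithm}[H]
\caption{The SoCK method of \cite{xu2021}}\label{alg}
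{\small
\begin{algorithmic}
\State \textbf{Input:} $x_0\in\operatorname{dom}h$; positive integers $S,m,A,B,C$; positive numbers $\tau_1,\tau_2,\alpha,\theta$.
\State $y_0=z_0=\tx^0\gets x_0$ and $\tau_3\gets1-\tau_1-\tau_2$.
\For{$s=0,\dots,S-1$}
\State Evaluate $G(\tx^s)$, $\nabla G(\tx^s)$ and $\nabla f(\tx^s)$.
\For{$k=sm,\dots,sm+m-1$}
\State $x_{k+1}\gets\tau_1z_k+\tau_2\tx^s+\tau_3y_k$.
\State Draw mini-batches $\cA_k$ and $\cB_k$ of sizes $A$ and $B$ from $[n_2]$.
\State $\widehat G_k\gets G(\tx^s)+\frac1A\sum_{j\in\cA_k}\big(G_j(x_{k+1})-G_j(\tx^s)\big)$.
\State $\widehat J_k\gets\nabla G(\tx^s)+\frac1B\sum_{j\in\cB_k}\big(\nabla G_j(x_{k+1})-\nabla G_j(\tx^s)\big)$.
\State \textbf{Option I:} $\tg_{k+1}\gets\widehat J_k^\top\nabla F(\widehat G_k)$.
\State \textbf{Option II:} draw a mini-batch $\cC_k$ of size $C$ from $[n_1]$, and set
\State \qquad $\tg_{k+1}\gets\nabla f(\tx^s)+\frac1C\sum_{i\in\cC_k}\big(\widehat J_k^\top\nabla F_i(\widehat G_k)-\nabla f_i(\tx^s)\big)$.
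\State $z_{k+1}\gets\argmin_z\ \langle\tg_{k+1},z\rangle+\frac1{2\alpha}\|z-z_k\|^2+h(z)$.
\State $y_{k+1}\gets\argmin_y\ \langle\tg_{k+1},y\rangle+\frac{3L}2\|y-x_{k+1}\|^2+h(y)$.
\EndFor
\State $\tx^{s+1}\gets\frac1W\sum_{j=0}^{m-1}\theta^jy_{sm+j+1}$, where $W=\sum_{j=0}^{m-1}\theta^j$.
\EndFor
\State \Return $\tx^S$.
\end{algorithmic}}
\end{algorithm}

Our parameters always satisfy $\tau_3\ge0$. All iterates lie in $\operatorname{dom}h$ and a run has finitely many outcomes, so every expectation below is finite. We write $\EE_{k-1}$ for the expectation given the samples drawn before iteration $k$, and we set
\[
\Delta=H(x_0)-H(x^*),\qquad \QI=\max\{B_G^4L_F^2,\,B_F^2L_G^2\},\qquad \QII=\max\{\QI,\,L^2\}.
\]

\begin{thm}[main complexity result; Theorem 2.1 of \cite{xu2021}]\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $0<\varepsilon\le\Delta/2$. With suitable parameters, Algorithm~\ref{alg} returns a stochastic $\varepsilon$-solution with complexity
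\[
\begin{cases}
O\Big(\Big(n_1+n_2+\sqrt\kappa\,\big(\frac{\QI}{\mu^2}+n_1\big)\Big)\log\frac\Delta\varepsilon\Big)&\text{under Option I},\\[6pt]
O\Big(\Big(n_1+n_2+\sqrt\kappa\,\frac{\QII}{\mu^2}\Big)\log\frac\Delta\varepsilon\Big)&\text{under Option II}.
\end{cases}
\]
\end{thm}

The condition $\varepsilon\le\Delta/2$ only keeps the logarithm away from zero. The parameters and the explicit rate are given in Theorem~\ref{thm:rate}.

\medskip
\noindent\textbf{A proof sketch:}
\emph{First}, the gradient error has mean square at most $\sigma^2\|x_{k+1}-\tx^s\|^2$, where $\sigma$ decreases with the mini-batch sizes. \emph{Second}, whatever vector is used as $\tg_{k+1}$, one iteration satisfies a Katyusha-type inequality with the additional gain $\frac{\mu\tau_2}6\|x_{k+1}-\tx^s\|^2$. \emph{Finally}, the gain exceeds the cost of the error when $\sigma$ is a small multiple of $\mu$, so we drop both and telescope.

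\section{Preparatory lemmas}\label{sec:lem}

In this section Assumptions~\ref{as:1}--\ref{as:3} are in force. We fix an iteration $k$ of the outer loop $s$ and abbreviate
\[
(x,\tx,y,z,y^+,z^+)=(x_{k+1},\tx^s,y_k,z_k,y_{k+1},z_{k+1}),\qquad e=\tg_{k+1}-\nabla f(x).
\]
We begin with the size of the error.

\begin{lem}\label{lem:err}
We have $\EE_{k-1}\|e\|^2\le\sigma^2\|x-\tx\|^2$, where
\begin{equation}\label{eq:sigma}
\sigma^2=3\left(\frac{B_G^4L_F^2}A+\frac{B_F^2L_G^2}B+\frac{L^2}C\right),
\end{equation}
and the term $L^2/C$ is omitted under Option I.
\end{lem}

\begin{proof}
Let $\widehat F=F$ under Option I and $\widehat F=\frac1C\sum_{i\in\cC_k}F_i$ under Option II. Put $\widehat f=\widehat F\circ G$ and $w=\nabla\widehat F(\widehat G_k)$. In both cases $\tg_{k+1}=\widehat J_k^\top w-\nabla\widehat f(\tx)+\nabla f(\tx)$, so
\[
e=\underbrace{\nabla G(x)^\top\big(w-\nabla\widehat F(G(x))\big)}_{e_A}
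+\underbrace{\big(\widehat J_k-\nabla G(x)\big)^\top w}_{e_B}
+\underbrace{\nabla(\widehat f-f)(x)-\nabla(\widehat f-f)(\tx)}_{e_C}.
\]
The average of $b$ i.i.d.\ vectors of norm at most $R$ deviates from its expectation by at most $R^2/b$ in mean square. We apply this three times, with $d=\|x-\tx\|$.
\begin{itemize}
\item The vectors $G_j(x)-G_j(\tx)$, $j\in\cA_k$, have norm at most $B_Gd$. Since $\|e_A\|\le B_GL_F\|\widehat G_k-G(x)\|$, we get $\EE_{k-1}\|e_A\|^2\le B_G^4L_F^2d^2/A$.
\item Given $w$, which is determined by the other mini-batches, the vectors $(\nabla G_j(x)-\nabla G_j(\tx))^\top w$, $j\in\cB_k$, are i.i.d.\ and have norm at most $B_FL_Gd$. Hence $\EE_{k-1}\|e_B\|^2\le B_F^2L_G^2d^2/B$.
\item Under Option I, $e_C=0$. Under Option II, the vectors $\nabla f_i(x)-\nabla f_i(\tx)$, $i\in\cC_k$, have norm at most $Ld$, so $\EE_{k-1}\|e_C\|^2\le L^2d^2/C$.
\end{itemize}
The claim follows from $\|e\|^2\le3(\|e_A\|^2+\|e_B\|^2+\|e_C\|^2)$.
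\end{proof}

The second lemma is deterministic. Its last term is the source of the simplification.

\begin{lem}\label{lem:step}
Let $\tau_3\ge0$ and $\alpha=\frac1{3\tau_1L}$, and put $\gamma=\frac{\tau_1}{2\alpha}=\frac32L\tau_1^2$. Then
\begin{align}
H(y^+)+\Big(\gamma+\frac{\mu\tau_1}4\Big)\|z^+-x^*\|^2
\le{}&\tau_1H(x^*)+\tau_2H(\tx)+\tau_3H(y)+\gamma\|z-x^*\|^2\nonumber\\
&+\Big(\frac1{2L}+\frac{\tau_1}\mu\Big)\|e\|^2-\frac{\mu\tau_2}6\|x-\tx\|^2.\label{eq:step}
\end{align}
\end{lem}

\begin{proof}
The function $\ell(u)=f(x)+\langle\nabla f(x),u-x\rangle+h(u)$ is $\mu$-strongly convex. Because $f$ is convex and $L$-smooth,
\begin{equation}\label{eq:model}
\ell(u)\le H(u)\le\ell(u)+\frac L2\|u-x\|^2\qquad\text{for all }u.
\end{equation}
Let $v=\tau_1z^++\tau_2\tx+\tau_3y$. Then $v-x=\tau_1(z^+-z)$, and so $\frac{3L}2\|v-x\|^2=\gamma\|z^+-z\|^2$.

The point $y^+$ minimizes the $3L$-strongly convex function $\ell+\langle e,\cdot\rangle+\frac{3L}2\|\cdot-x\|^2$. By \eqref{eq:growth} at $u=v$ and the upper bound in \eqref{eq:model},
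\begin{equation}\label{eq:a}
H(y^+)+L\|x-y^+\|^2+\frac{3L}2\|y^+-v\|^2\le\ell(v)+\gamma\|z^+-z\|^2+\langle e,v-y^+\rangle.
\end{equation}
Jensen's inequality for the convex function $\ell-\frac\mu2\|\cdot-v\|^2$, together with $\ell\le H$, gives
\begin{equation}\label{eq:b}
\ell(v)+\frac{\mu\tau_2}2\|v-\tx\|^2\le\tau_1\ell(z^+)+\tau_2H(\tx)+\tau_3H(y).
\end{equation}
The point $z^+$ minimizes the $(2\gamma+\mu\tau_1)$-strongly convex function $\tau_1\ell+\tau_1\langle e,\cdot\rangle+\gamma\|\cdot-z\|^2$. By \eqref{eq:growth} at $u=x^*$ and $\ell\le H$,
\begin{equation}\label{eq:c}
\tau_1\ell(z^+)+\gamma\|z^+-z\|^2+\Big(\gamma+\frac{\mu\tau_1}2\Big)\|z^+-x^*\|^2
\le\tau_1H(x^*)+\gamma\|z-x^*\|^2+\tau_1\langle e,x^*-z^+\rangle.
\end{equation}
Add \eqref{eq:a}--\eqref{eq:c}. The terms $\ell(v)$, $\tau_1\ell(z^+)$ and $\gamma\|z^+-z\|^2$ cancel. Bound the inner products by Young's inequality:
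\[
\langle e,v-y^+\rangle\le\frac{\|e\|^2}{2L}+\frac L2\|y^+-v\|^2,\qquad
\langle e,x^*-z^+\rangle\le\frac{\|e\|^2}\mu+\frac\mu4\|z^+-x^*\|^2.
\]
Besides the left-hand side of \eqref{eq:step}, three squares remain on the left. They follow the path $x\to y^+\to v\to\tx$, and since $L\ge\mu\tau_2/2$,
\[
L\|x-y^+\|^2+L\|y^+-v\|^2+\frac{\mu\tau_2}2\|v-\tx\|^2\ge\frac{\mu\tau_2}2\cdot\frac13\|x-\tx\|^2.
\]
This proves \eqref{eq:step}.
\end{proof}

\section{Convergence results of the SoCK method with either outer step}\label{sec:conv}

We leave the ratio $r=\tau_2/\tau_1$ free, because this does not lengthen the proof. Only $r=1$ is needed for Theorem~\ref{thm:main}.

\begin{thm}[convergence rate with Option I or Option II]\label{thm:rate}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $1\le r\le\sqrt\kappa$. Run Algorithm~\ref{alg} with
\begin{equation}\label{eq:par}
m=\left\lceil\frac{\sqrt\kappa}{2r}\right\rceil,\quad\tau_2=\frac1{2m},\quad\tau_1=\frac{\tau_2}r,\quad\theta=1+\frac{\tau_1}6,\quad\alpha=\frac1{3\tau_1L},
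\end{equation}
and with mini-batch sizes for which $\sigma^2\le r\mu^2/12$ in \eqref{eq:sigma}. Then
\[
\EE\big[H(\tx^S)-H(x^*)\big]\le9\rho^{-S}\Delta,\qquad\text{where }\rho=1+\frac1{12r}.
\]
\end{thm}

\begin{proof}
Since $t\le\lceil t\rceil\le2t$ for $t\ge\frac12$, we have $\sqrt\kappa\le1/\tau_1\le2\sqrt\kappa\le2\kappa$. Thus $L\tau_1^2\le\mu$ and $\frac1{2L}\le\frac{\tau_1}\mu$. The first of these bounds gives $\theta\gamma\le\gamma+\frac{\mu\tau_1}4$. The second gives
\[
\Big(\frac1{2L}+\frac{\tau_1}\mu\Big)\sigma^2\le\frac{2\tau_1}\mu\cdot\frac{r\mu^2}{12}=\frac{\mu\tau_2}6,
\]
so by Lemma~\ref{lem:err} the second line of \eqref{eq:step} has nonpositive expectation. Define
\[
D_k=\EE[H(y_k)]-H(x^*),\qquad\tD^s=\EE[H(\tx^s)]-H(x^*),\qquad P_k=\tau_3D_k+\gamma\,\EE\|z_k-x^*\|^2.
\]
Subtract $H(x^*)$ from both sides of \eqref{eq:step} and take expectations. As $1-\theta\tau_3\ge\tau_2+\frac56\tau_1\ge\rho\tau_2$, we obtain
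\[
\theta P_{k+1}+\rho\tau_2D_{k+1}\le P_k+\tau_2\tD^s.
\]
Multiply this inequality for $k=sm+j$ by $\theta^j$ and sum over $j=0,\dots,m-1$. The terms $P_k$ telescope. We have $\theta^m\ge1+\frac{m\tau_1}6=\rho$, and $\sum_j\theta^jD_{sm+j+1}\ge W\tD^{s+1}$ by the convexity of $H$. Therefore
\[
\rho\big(P_{(s+1)m}+\tau_2W\tD^{s+1}\big)\le P_{sm}+\tau_2W\tD^s,
\]
and by induction $\tD^S\le\rho^{-S}\big(\Delta+\frac{P_0}{\tau_2W}\big)$. Finally, $\tau_2W\ge\tau_2m=\frac12$, and \eqref{eq:growth} applied to $H$ gives $P_0\le\Delta+\frac{3\mu}2\|x_0-x^*\|^2\le4\Delta$.
\end{proof}

For $r=1$, \eqref{eq:par} is exactly the parameter choice in Sections 4 and 5 of \cite{xu2021}. The mini-batch sizes used there (see Table~\ref{tab}) give $\sigma^2\le\mu^2/120$ under Option I and $\sigma^2\le\mu^2/180$ under Option II. Hence Theorem~\ref{thm:rate} contains the rate theorems of both sections, with $9(12/13)^S$ in place of $11(12/13)^S$. It remains to count evaluations.

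\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r=1$, and let $A,B,C$ be the least positive integers with
\[
A\ge\frac{108B_G^4L_F^2}{\mu^2},\qquad B\ge\frac{108B_F^2L_G^2}{\mu^2},\qquad C\ge\frac{108L^2}{\mu^2}.
\]
Then $\sigma^2\le\mu^2/12$, so $S=\lceil\log(9\Delta/\varepsilon)/\log(13/12)\rceil$ outer loops suffice. One outer loop costs $O(n_1+n_2+m(A+B+n_1))$ under Option I and $O(n_1+n_2+m(A+B+C))$ under Option II. Since $m\le\sqrt\kappa$, the stated bounds follow.
\end{proof}

\begin{rmk}[a larger snapshot weight]\label{rmk:r}
Consider Option II, and let $n=n_1+n_2$ and $K=\QII/\mu^2\ge\kappa^2$. Theorem~\ref{thm:rate} allows $A=B=C=\lceil108K/r\rceil$, with $m\le\sqrt\kappa/r$ and $S=O(r\log\frac\Delta\varepsilon)$. The complexity is then $O\big((rn+\sqrt\kappa K/r)\log\frac\Delta\varepsilon\big)$. If $n\ge K/\sqrt\kappa$, the value $r=\max\{1,(\sqrt\kappa K/n)^{1/2}\}$ is admissible and gives
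\[
O\Big(\big(n+\kappa^{1/4}\sqrt{nK}\big)\log\frac\Delta\varepsilon\Big).
\]
For $K=\Theta(\kappa^2)$ this replaces $\kappa^{2.5}$ by $\sqrt n\,\kappa^{1.25}$, an improvement when $\kappa^{1.5}\ll n\ll\kappa^{2.5}$. It does not reach the bound that \cite{civr} obtains for $n_1=1$ with a recursive estimator.
\end{rmk}

\begin{rmk}[the matrix norm]
The proof of \cite[Lemma 3.2]{xu2021} applies the variance identity for independent sums to the Jacobian estimate. That identity holds for the Frobenius norm, but not in general for the spectral norm in which Assumption~\ref{as:2} is stated. Lemma~\ref{lem:err} applies it only to vectors, so the spectral norm does suffice.
\end{rmk}

\section{Treating the non-strongly convex case}\label{sec:cvx}

The convex result of \cite{xu2021} follows, as it does there, from the reduction of Allen-Zhu and Hazan \cite{reduction}. We include the argument for completeness. Let $f$ and $h$ be convex, and suppose that a minimizer $x^*$ satisfies $H(x_0)-H(x^*)\le D_H$ and $\|x_0-x^*\|^2\le D_x$. Put
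\[
\mu_t=2^{-t}D_H/D_x,\qquad H_t=H+\frac{\mu_t}2\|\cdot-x_0\|^2,
\]
where the quadratic is counted as part of $h$. The standing condition $\kappa\ge1$ for these subproblems reads $\mu_0\le L$. Starting from $u_0=x_0$, let $u_{t+1}$ be the output of Algorithm~\ref{alg} for $H_t$, with initial point $u_t$, with $S=45$, and with the other parameters as in the proof of Theorem~\ref{thm:main}.

\begin{thm}[complexity result for convex problems]\label{thm:cvx}
In this setting, let Assumptions~\ref{as:2} and \ref{as:3} hold, let $\mu_0\le L$, and let $0<\varepsilon\le D_H/2$. For $T=\lceil\log_2(2D_H/\varepsilon)\rceil$, the point $u_T$ is a stochastic $\varepsilon$-solution. The complexity of computing it is
\[
\begin{cases}
O\Big((n_1+n_2)\log\frac{D_H}\varepsilon+\sqrt L\,\QI\big(\frac{D_x}\varepsilon\big)^{2.5}+n_1\sqrt{\frac{LD_x}\varepsilon}\Big)&\text{under Option I},\\[6pt]
O\Big((n_1+n_2)\log\frac{D_H}\varepsilon+\sqrt L\,\QII\big(\frac{D_x}\varepsilon\big)^{2.5}\Big)&\text{under Option II}.
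\end{cases}
\]
\end{thm}

\begin{proof}
Let $a_t=\EE[H_t(u_t)]-H(x^*)$, so that $a_0\le D_H$. We have $9(12/13)^{45}\le\frac14$, $H_{t+1}\le H_t$, and $\min H_t\le H(x^*)+\frac12\mu_tD_x$. Applying Theorem~\ref{thm:rate} conditionally on $u_t$ therefore gives
\[
a_{t+1}\le\tfrac14a_t+\tfrac34\big(\min H_t-H(x^*)\big)\le\tfrac14a_t+\tfrac38\,2^{-t}D_H.
\]
By induction $a_t\le2^{1-t}D_H$, and hence $\EE[H(u_T)]-H(x^*)\le a_T\le\varepsilon$.

Stage $t$ costs $O(n_1+n_2+\sqrt L\,\QI\,\mu_t^{-2.5}+n_1\sqrt{L/\mu_t})$ under Option I and $O(n_1+n_2+\sqrt L\,\QII\,\mu_t^{-2.5})$ under Option II. Summing these geometric series over $t<T$ and using $\mu_{T-1}\ge\varepsilon/(2D_x)$ gives the result.
\end{proof}

\section{Conclusions}\label{sec:end}

The complexity theorem for SoCK follows from one sampling estimate, one deterministic inequality, and a telescoping sum. The strong convexity of the regularizer lets the snapshot weight cancel the error of a biased estimator, just as it cancels the variance in Katyusha. The estimator enters the proof only through the conclusion of Lemma~\ref{lem:err}. Theorem~\ref{thm:rate} therefore holds for any convex $L$-smooth $f$ and any estimator that obeys such a bound, whether or not it comes from a composition.

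\end{document}
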